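\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\bar}{\overline}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{On a Short Proof of Asymptotic Normality\\ in the Shape-Invariant Hazard Regression Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shape-invariant hazard model of Zheng and Chen lets some covariates rescale time, others multiply the hazard and others add to it. Its estimating function is discontinuous. Asymptotic normality for estimators of this kind is usually proved by martingale approximations and a separate uniformity argument, or by empirical process theory. We give a short proof that needs neither. One elementary second moment inequality, applied to the integrands of the estimating function and to their oscillations, gives a linear expansion on a fixed neighborhood of the true parameter. Consistency, the root-$n$ rate and normality then follow together. Subjects need not be identically distributed, and covariates and weights may vary in time with bounded variation. We also show which form of the theorem holds, and which fails, for weights that are merely continuous.
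\end{abstract}

\section{Introduction}

The HIVNET 012 trial compared nevirapine with zidovudine for preventing mother-to-child transmission of HIV-1 (Jackson \emph{et al.} 2003). Zheng and Chen (2016), cited below as ZC, reanalyzed infant survival in this trial. They let maternal viral load act on the time scale, treatment act multiplicatively and maternal CD4+ count act additively. The treatment effect was significant in this model, although it was not when all three effects were put on one scale. The large sample basis of such an analysis is their Theorem 1, which states that a moment-based estimator of the regression parameters is asymptotically normal.

The difficulty in that theorem is that the estimating function jumps whenever two rescaled times change order. There are two established ways to deal with this. Tsiatis (1990), working with the accelerated failure time (AFT) model, proved a linear expansion at each fixed local parameter by martingale methods, and made it uniform by counting interchanges of ranks. ZC follow him, and obtain the expansion on neighborhoods of radius $O(n^{-1/2})$. Ying (1993) developed finer approximations for the AFT model, which also treat consistency and the upper tail. The second way, due to Nan, Kalbfleisch and Yu (2009), assumes identically distributed subjects. It places the risk set averages in Donsker classes, and then proves consistency, the rate and normality in turn. Burke, Eriksson and Pipper (2019) extended it to a location-scale model. Recent work such as Satten \emph{et al.} (2026) obtains its asymptotics by reduction to the existing theory.

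In this paper, we replace both the pointwise argument and the uniformity argument by a single inequality. When each subject is followed on its own clock, its integrand changes by only $O(1/n)$ if another subject is deleted. This makes the subjects' contributions almost uncorrelated. The main observation is that the same holds for a bound on the \emph{oscillation} of the integrand over a set of parameters. Such a bound mixes different time scales, so the usual martingale calculus does not apply to it, but the deletion argument is unaffected. We need no Lenglart inequality, martingale central limit theorem, count of interchanges or Donsker theorem. The only probabilistic results quoted are Hoeffding's inequality and the central limit theorem for bounded independent variables.

The ingredients have precedents. Leave-one-out second moment bounds were developed for non-predictable integrands in survival analysis by Mammen and Nielsen (2007), and they also appear in learning theory (Feldman and Vondr\'ak 2018). Our Lemma 1 is a simple bound of this type, and we prove it in full. Covering the parameter set by cells that grow with their distance from the true value is an idea of Huber (1967). Our contribution is to combine the two through the oscillation bound of Lemma 2.

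Section 2 recalls the model and Section 3 states the theorem. Section 4 discusses its scope, including an example showing that the conditions printed in ZC need a repair when the weights vary in time. Section 5 contains the conditions and the proofs.

\section{The Shape-Invariant Hazard Regression Model}

There are $n$ independent subjects. They need not be identically distributed, so fixed covariates are allowed. Subject $i$ has follow-up time $X_i$ and event indicator $\Delta_i$, and we put $N_i(t)=\Delta_iI(X_i\le t)$ and $Y_i(t)=I(X_i\ge t)$. The covariate $Z_{1i}$ is known at time zero, while $Z_{2i}(t)$ and $Z_{3i}(t)$ are predictable with respect to the subject's own history. For $\beta=(\beta_1,\beta_2,\beta_3)\in\mathbb R^p$, let $c_i=c_i(\beta)=\exp(\beta_1^TZ_{1i})$ and
\begin{equation}\label{model}
\lambda_i(t,\beta)=c_i\lambda_0(c_it)\,e^{\beta_2^TZ_{2i}(t)}+\beta_3^TZ_{3i}(t),
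\end{equation}
where $\lambda_0$ is an unknown baseline hazard. The model, with independent censoring, says that $N_i$ has intensity $Y_i(t)\lambda_i(t,\beta_0)$ at the true value $\beta_0=(\beta_{10},\beta_{20},\beta_{30})$. Thus
\[
dM_i(t)=dN_i(t)-Y_i(t)\lambda_i(t,\beta_0)\,dt
\]
defines a martingale in the history of subject $i$. Keeping one block of covariates gives the AFT model, the Cox (1972) model or the additive model of Lin and Ying (1994). Keeping the first two gives a model of the type studied by Chen and Jewell (2001).

\section{Inference}

\subsection{Estimation of the Regression Parameters}

Time $t$ for subject $i$ corresponds to rescaled time $u=c_it$. At rescaled time $u$, the subject has a weight $W_i(u,\beta)\in\mathbb R^p$. As in ZC, this may be $W_i(u)$ for a path $W_i$ that is known at time zero. We also allow $W_i(u/c_i)$ for a predictable path $W_i$, such as the covariate process itself. In both cases the path is part of the data of subject $i$. Put
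\[
r_j(u,\beta)=Y_j(u/c_j)\,e^{\beta_2^TZ_{2j}(u/c_j)},\qquad
\bar W(u,\beta)=\frac{\sum_jW_j(u,\beta)r_j(u,\beta)}{\sum_jr_j(u,\beta)},
\]
with $0/0=0$. The estimating function in equation (9) of ZC, truncated as they require at rescaled time $\tau$, is
\begin{equation}\label{score}
S(\beta)=\sum_{i=1}^n\int_0^{\tau/c_i}\{W_i(c_it,\beta)-\bar W(c_it,\beta)\}\{dN_i(t)-Y_i(t)\beta_3^TZ_{3i}(t)\,dt\}.
\end{equation}
ZC write $Z_{2j}(u)$ and $Z_{3j}(u)$ for the covariates at rescaled time $u$. We read these as the values at the subject's own time $u/c_j$, as is needed for their intensity formula (7) to follow from the model.

\subsection{Asymptotic Result}

Since $S$ may have no zero, $\beta_0$ is estimated by minimizing a norm $\|S(\beta)\|$. Any norm may be used. The limiting slope $G$ and variance $V$ below are defined in condition (C4).

\begin{theorem}\label{main}
Under conditions (C1)--(C5) of Section 5, every sufficiently small fixed ball $B_0$ centered at $\beta_0$ has the following property. If $P(\hat\beta\in B_0)\to1$ and $\|S(\hat\beta)\|\le\inf_{B_0}\|S\|+o_p(\sqrt n)$, then
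\begin{equation}\label{clt}
\sqrt n(\hat\beta-\beta_0)=-G^{-1}n^{-1/2}S(\beta_0)+o_p(1)\xrightarrow{\mathcal D}N(0,\Sigma),\qquad\Sigma=G^{-1}VG^{-T}.
\end{equation}
\end{theorem}

Neither consistency nor a rate is assumed. The theorem covers every minimizer over $B_0$, and hence also every consistent minimizer over a larger set.

\section{Discussion}

\subsection{Weights of unbounded variation}

Conditions (C1)--(C4) come from ZC. Condition (C5) asks that the paths of $W_i$ and $Z_{2i}$ have bounded variation. It is automatic for time-independent covariates and weights. It also holds for uniformly Lipschitz paths, and for measurements updated at a bounded number of visits.

ZC do not list this condition, and their count of interchanges makes no allowance for the movement of these paths. They assume instead that
\begin{itemize}
\item[(E)] $\bar W(u,\beta)$ converges in probability to a continuous function, uniformly for $u\le\tau$ and $\beta$ near $\beta_0$;
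\item[(G)] the weights $W_i(u)$ are continuous in $u$.
\end{itemize}
When the subjects are not identically distributed, we take (G) to mean equicontinuity. The next result shows that these conditions give an asymptotically normal approximate root, but do not control an arbitrary minimizer. Some further restriction such as (C5) is therefore necessary.

\begin{proposition}\label{rough}
(a) Under (C1)--(C4), (E) and (G), there is a sequence $\hat\beta$ that satisfies $S(\hat\beta)=o_p(\sqrt n)$ and \eqref{clt}.

(b) There is a model satisfying the same conditions in which, with probability tending to one along $n=2^k$, $S$ has an exact zero $\hat\beta$ with $n^{-1/4}\le\hat\beta-\beta_0\le2n^{-1/4}$.
\end{proposition}

This proposition is not used in the proof of Theorem \ref{main}.

\subsection{General model form}

ZC also propose replacing $e^{\beta_1^TZ_1}$, $e^{\beta_2^TZ_2}$ and $\beta_3^TZ_3$ by $l(\beta_1^TZ_1)$, $h(\beta_2^TZ_2)$ and $g(\beta_3^TZ_3)$ for known functions $l,h,g$. Our proof uses only that these functions are twice continuously differentiable and that $l$ and $h$ are positive. Theorem \ref{main} therefore holds for such links, with $G$ computed from the gradient of the new hazard.

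\subsection{Limitations}

Like the conditions of ZC, the theorem is local, and unrestricted minimization of \eqref{score} cannot work. For example, if $Z_1$ is scalar and positive, then $S(\beta)=0$ whenever $\beta_3=0$ and $\beta_1$ is large enough. We keep the truncation at $\tau$. We also keep the restriction, made by ZC just before their theorem, that the weights are not estimated from the survival times of the sample.

\section{Technical Details}

Let $B$ be a closed ball centered at $\beta_0$. Put $c_{i0}=c_i(\beta_0)$ and $\tau_i=\max_{\beta\in B}\tau/c_i(\beta)$. We assume the following, with constants that do not depend on $i$ or $n$.
\begin{itemize}
\item (C1) The covariates and weights are bounded by a constant.
\item (C2) $P(X_i\ge\tau_i)\ge\psi>0$.
\item (C3) For some $\xi>0$, $\lambda_0$ is bounded on $[0,\tau+\xi]$ and
\[
|\lambda_0(v)-\lambda_0(u)-(v-u)\dot\lambda_0(u)|\le(v-u)^2\theta(u)
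\]
for $0\le u\le\tau$, $v\ge0$ and $|v-u|\le\xi$, where $\theta$ is finite and integrable on $[0,\tau]$.
\item (C4) Let $q_i(t)$ be the gradient of $\lambda_i(t,\beta)$ at $\beta_0$ when $c_{i0}t\le\tau$, and zero otherwise. Then
\[
G_n=-\frac1n\sum_i\int_0^{\tau/c_{i0}}\{W_i(c_{i0}t,\beta_0)-\bar W(c_{i0}t,\beta_0)\}Y_i(t)q_i(t)^Tdt
\]
converges in probability to a nonsingular matrix $G$, and $n^{-1}E\{S(\beta_0)S(\beta_0)^T\}\to V$.
\item (C5) The paths of $W_i$ and $Z_{2i}$ are left or right continuous, with total variation bounded by a constant.
\end{itemize}
The path conditions concern only the times that enter \eqref{score}, and we hold the paths constant afterwards. Conditions (C1)--(C3) come from the truncation assumption and conditions (A), (C) and (D) of ZC. Condition (C4) is their (F) at the single point $\beta_0$, together with what their variance formula presupposes. Theorem \ref{main} does not need their condition (B) on the censoring density, nor (E) or (G).

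We write $|\cdot|$ for the Euclidean norm and $K$ for constants that depend only on the conditions. Shrink $B$ so that $|c_i(\beta)-c_i(\beta')|\tau_i\le\xi$ on $B$. All integrals in $t$ run over $[0,\tau_i]$. There $c_it\le\tau+\xi$, so the hazards \eqref{model} are bounded. All that we need about $M_i$ is
\begin{equation}\label{facts}
E\int g\,dM_i=0\ \text{ for bounded predictable }g,\qquad |dM_i|\le dM_i+K\,dt.
\end{equation}
The inequality holds because $|dM_i|\le dM_i+2Y_i\lambda_i(t,\beta_0)\,dt$. It also gives $\int|dM_i|\le K$.

Let $\Omega_n$ be the event that $X_j\ge\tau_j$ for at least $n\psi/2$ subjects. Hoeffding's inequality gives $P(\Omega_n^c)\le e^{-n\psi^2/2}$. There is a constant $\kappa>0$ such that, on $\Omega_n$, $\sum_jr_j(u,\beta)\ge\kappa n$ for all $u\le\tau$ and $\beta\in B$. Define
\[
\tilde W=\frac{n^{-1}\sum_jW_jr_j}{\max(n^{-1}\sum_jr_j,\,\kappa)},\qquad
H_i(t,\beta)=I(c_it\le\tau)\{W_i(c_it,\beta)-\tilde W(c_it,\beta)\}.
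\]
Then $\tilde W$ is always a Lipschitz function of two bounded averages, and on $\Omega_n$ it can replace $\bar W$ in \eqref{score}. On that event, substituting $u=c_it$ in each term gives
\[
\sum_i\int H_i(t,\beta)Y_i(t)\,c_i\lambda_0(c_it)e^{\beta_2^TZ_{2i}(t)}dt=\int_0^\tau\lambda_0(u)\sum_i(W_i-\bar W)r_i\,du=0.
\]
Subtracting this from \eqref{score}, we get $S(\beta)=R(\beta)+D(\beta)$ on $\Omega_n$, where
\[
R(\beta)=\sum_i\int H_i(t,\beta)\,dM_i(t),\qquad
D(\beta)=-\sum_i\int H_i(t,\beta)Y_i(t)\{\lambda_i(t,\beta)-\lambda_i(t,\beta_0)\}\,dt.
\]

We will compare $R(\beta)$ with a sum of independent terms. Let $h_i(t)$ be $H_i(t,\beta_0)$ with the function $\tilde W(\cdot,\beta_0)$ replaced by its mean $\mu_n(\cdot)$, and put $U=\sum_i\int h_i\,dM_i$. The two averages in $\tilde W(u,\beta_0)$ have variance at most $K/n$. Hence
\begin{equation}\label{center}
E\int|H_i(t,\beta_0)-h_i(t)|\,dt\le K\int_0^\tau E|\tilde W(u,\beta_0)-\mu_n(u)|\,du\le Kn^{-1/2}.
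\end{equation}

Call a process \emph{$i$-predictable} if it is predictable for subject $i$ when the data of the other subjects are held fixed. Call processes $g_1,\dots,g_n$ \emph{stable} if
\begin{itemize}
\item each $g_i$ is $i$-predictable and $|g_i|\le K$;
\item for $j\ne i$ there is an $i$-predictable $g_i^j$, not involving subject $j$, with $|g_i-g_i^j|\le K/n$.
\end{itemize}
For each $\beta\in B$, the processes $H_i(\cdot,\beta)-h_i$ are stable. Indeed, $W_i(c_it,\beta)$ and $r_i(c_it,\beta)=Y_i(t)e^{\beta_2^TZ_{2i}(t)}$ are predictable for subject $i$, and $g_i^j$ is obtained by setting $r_j=0$ in $\tilde W$.

The theorem rests on three lemmas, of which only the first involves probability.

\begin{lemma}\label{moment}
If $g_1,\dots,g_n$ are stable, then
\[
E\Bigl|\sum_i\int g_i\,dM_i\Bigr|^2\le K\Bigl(1+\sum_iE\int|g_i|\,dt\Bigr).
\]
\end{lemma}

\begin{lemma}\label{osc}
For every nonrandom set $Q\subset B$ of diameter $\eta$, there are stable processes $\omega_1,\dots,\omega_n$ such that
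\[
|H_i(t,\beta)-H_i(t,\beta')|\le\omega_i(t)\quad(\beta,\beta'\in Q),\qquad\int\omega_i\,dt\le K\eta.
\]
In particular, taking $Q=\{\beta,\beta_0\}$,
\begin{equation}\label{lone}
\int|H_i(t,\beta)-H_i(t,\beta_0)|\,dt\le K|\beta-\beta_0|.
\end{equation}
\end{lemma}

\begin{lemma}\label{drift}
There is a nonrandom nondecreasing function $\rho$, not depending on $n$, with $\rho(0+)=0$, such that on $\Omega_n$
\[
|D(\beta)-nG_n(\beta-\beta_0)|\le nd\,\rho(d)\qquad\text{for all }\beta\in B,\text{ where }d=|\beta-\beta_0|.
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{moment}}]
Put $A_i=\int g_i\,dM_i$ and $A_i^j=\int g_i^j\,dM_i$. By \eqref{facts} and independence, both have mean zero given the subjects other than $i$. Also, $A_i^j$ does not involve subject $j$. So for $i\ne j$,
\[
E\,A_i^TA_j=E\,(A_i-A_i^j)^TA_j=E\,(A_i-A_i^j)^T(A_j-A_j^i)\le K/n^2.
\]
For the diagonal terms, $|A_i|\le K$ and \eqref{facts} give $E|A_i|^2\le KE\int|g_i|\,|dM_i|\le KE\int|g_i|\,dt$.
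\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{osc}}]
By boundedness and the Lipschitz form of $\tilde W$,
\begin{equation}\label{paths}
|H_i(t,\beta)-H_i(t,\beta')|\le K\eta+\frac Kn\sum_j\sum_f\bigl|f(\gamma(\beta)t)-f(\gamma(\beta')t)\bigr|.
\end{equation}
Here $f$ runs over the five paths $I(\cdot\le\tau)$, $W_i$, $W_j$, $Y_j$ and $Z_{2j}$, and $\gamma$ is the factor $1$, $c_i$ or $c_i/c_j$ that multiplies $t$ where that path occurs in $H_i$. The term $K\eta$ accounts for $\beta_2$.

Let $F(s)\le K$ be the variation of $f$ on $[0,s]$, and let $a$ and $b$ be the infimum and supremum of $\gamma$ over $Q$. Then $1/K\le a\le b\le K$ and $b-a\le K\eta$. Define $\omega_i(t)$ as the right side of \eqref{paths} with each difference replaced by its upper bound $F(bt)-F(at)$. We have
\[
\int\{F(bt)-F(at)\}\,dt=\frac1b\int_0^{b\tau_i}F-\frac1a\int_0^{a\tau_i}F\le\frac1a\int_{a\tau_i}^{b\tau_i}F\le K\eta,
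\]
so $\int\omega_i\,dt\le K\eta$. The paths of subject $i$ that are not known at time zero occur only with $\gamma=1$ and contribute nothing, so $\omega_i$ is $i$-predictable. A subject $j\ne i$ enters only through the $j$th summand, whose deletion changes $\omega_i$ by at most $K/n$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{drift}}]
Put $u=c_{i0}t$ and $v=c_it$, so that $v-u=u(\beta_1-\beta_{10})^TZ_{1i}+O(d^2)$. Condition (C3) with increment $\xi$ shows that $|\dot\lambda_0|\le K(1+\theta)$. For $u\le\tau$ we therefore have $|q_i(t)|\le K\{1+\theta(u)\}$ and, by (C3) again,
\[
|\lambda_i(t,\beta)-\lambda_i(t,\beta_0)-q_i(t)^T(\beta-\beta_0)|\le Kd^2\{1+\theta(u)\}.
\]
The other times with $H_i(t,\beta)\ne0$ satisfy $v\le\tau<u$. They lie in an interval of length $O(d)$, on which the left side is $O(d)$ by (C3) at the point $\tau$. Hence
\[
D(\beta)=-\Bigl\{\sum_i\int H_i(t,\beta)Y_i(t)q_i(t)^Tdt\Bigr\}(\beta-\beta_0)+O(nd^2).
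\]
Replacing $H_i(t,\beta)$ by $H_i(t,\beta_0)$ turns the matrix in braces into $-nG_n$. For any $L>0$, this changes the matrix by at most
\begin{equation}\label{slope}
K(1+L)\sum_i\int|H_i(t,\beta)-H_i(t,\beta_0)|\,dt+Kn\int_0^\tau\theta\,I(\theta>L)\,du.
\end{equation}
By \eqref{lone}, the choice $L=d^{-1/2}$ proves the lemma with $\rho(d)=Kd^{1/2}+K\int_0^\tau\theta\,I(\theta>d^{-1/2})\,du$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Fix $0<\epsilon<1$ and let $\delta\ge n^{-1/2}$. Consider a nonrandom set $Q\subset B$ of diameter at most $\epsilon\delta$ that lies within $\delta$ of $\beta_0$, and pick a point $\beta_Q\in Q$. By Lemma \ref{osc} and the inequality in \eqref{facts},
\[
\sup_{\beta\in Q}|R(\beta)-U|\le\Xi_Q+Kn\epsilon\delta,\qquad
\Xi_Q=|R(\beta_Q)-U|+\Bigl|\sum_i\int\omega_i\,dM_i\Bigr|.
\]
Lemma \ref{moment} applies to both terms of $\Xi_Q$. With \eqref{center} and Lemma \ref{osc}, it gives
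\begin{equation}\label{cell}
E\,\Xi_Q^2\le Kn\delta.
\end{equation}

For $m=0,1,\dots$, let $\delta_m=2^mn^{-1/2}$. Cover the part of $B$ within $\delta_m$ of $\beta_0$ by at most $K\epsilon^{-p}$ such sets, with $\delta=\delta_m$, and let $\Xi_m$ be the sum of their $\Xi_Q$. For $\beta\in B$, the least $m$ with $|\beta-\beta_0|\le\delta_m$ satisfies $n\delta_m\le2(\sqrt n+n|\beta-\beta_0|)$. Therefore
\[
\sup_{\beta\in B}\frac{|R(\beta)-U|}{\sqrt n+n|\beta-\beta_0|}\le K\epsilon+2\sum_{m\ge0}\frac{\Xi_m}{n\delta_m}.
\]
By \eqref{cell}, the series has expectation at most $K\epsilon^{-p}\sum_m(n\delta_m)^{-1/2}\le K\epsilon^{-p}n^{-1/4}$. Since $\epsilon$ is arbitrary, the supremum is $o_p(1)$. Together with Lemma \ref{drift} and (C4), this shows that
\begin{equation}\label{linear}
|S(\beta)-U-nG(\beta-\beta_0)|\le o_p(1)(\sqrt n+nd)+nd\,\rho(d),\qquad d=|\beta-\beta_0|,
\end{equation}
uniformly over the fixed ball $B$.

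Next, \eqref{center} and Lemma \ref{moment} give $E|R(\beta_0)-U|^2\le K\sqrt n$. The vectors $S(\beta_0)$ and $R(\beta_0)$ are bounded by $Kn$ and agree on $\Omega_n$, so also $E|S(\beta_0)-U|^2\le K\sqrt n$. By (C4), $n^{-1}\operatorname{Var}(U)\to V$. The summands of $U$ are independent, centered and uniformly bounded, so $U/\sqrt n\xrightarrow{\mathcal D}N(0,V)$.

Finally, let $\sigma>0$ be the smallest singular value of $G$, and let $B_0\subset B$ have a radius $d_0$ with $\rho(d_0)\le\sigma/2$. The point $\beta^*=\beta_0-G^{-1}U/n$ lies in $B_0$ with probability tending to one, and $S(\beta^*)=o_p(\sqrt n)$ by \eqref{linear}. Hence $S(\hat\beta)=o_p(\sqrt n)$. With $x=\sqrt n(\hat\beta-\beta_0)$, \eqref{linear} now reads
\[
|Gx+U/\sqrt n|\le o_p(1)(1+|x|)+|x|\,\rho(|x|/\sqrt n).
\]
This first gives $\{\sigma/2-o_p(1)\}|x|\le O_p(1)$, so $x=O_p(1)$. The right side is then $o_p(1)$, and \eqref{clt} follows.
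\end{proof}

It remains to justify the comments on (C5) in Section 4.1.

\begin{proof}[\textbf{Proof of Proposition \ref{rough}}]
(a) Let $\beta_n=\beta_0+O(n^{-1/2})$ be nonrandom. By (E), (G) and bounded convergence,
\[
n^{-1}\sum_iE\int|H_i(t,\beta_n)-H_i(t,\beta_0)|\,dt\to0.
\]
Lemma \ref{moment} and \eqref{center} then give $R(\beta_n)=U+o_p(\sqrt n)$. Letting $n\to\infty$ and then $L\to\infty$ in \eqref{slope} gives $D(\beta_n)=nG(\beta_n-\beta_0)+o_p(\sqrt n)$. None of these bounds uses (C5), and neither does the comparison of $U$ with $S(\beta_0)$ or the limit law of $U$.

For fixed $k$, the expansion $S(\beta)=U+nG(\beta-\beta_0)+o_p(\sqrt n)$ thus holds uniformly over the boundedly many points of the lattice $(k\sqrt n)^{-1}\mathbb Z^p$ within $k/\sqrt n$ of $\beta_0$. It therefore also holds for some $k=k_n\to\infty$. The lattice point nearest to $\beta^*$ is among these points with probability tending to one, and there $S=o_p(\sqrt n)$. So a minimizer $\hat\beta$ of $\|S\|$ over these points has $S(\hat\beta)=o_p(\sqrt n)$, and the expansion gives \eqref{clt}.

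(b) Take $p=1$ with the covariate $Z_1$ only. Let $\beta_0=0$, $\lambda_0\equiv1$, $\tau=1$ and $B=[-1,1]$, with censoring uniform on $[8,9]$. Fix covariates $z_i\in(0,1)$ that are equidistributed and linearly independent over the rationals, as almost every uniform sample is.

For $k\ge1$, let $\mathcal I_k=\{i:2^{k-1}<i\le2^k\}$. Choose continuous functions $\phi_i:\mathbb R\to[0,1]$, $i\in\mathcal I_k$, with period one and disjoint supports, each equal to one on some open interval. By Kronecker's theorem, rational independence makes $\{(sz_i)_{i\in\mathcal I_k}:s\ge0\}$ dense modulo one. By compactness of the torus, there is then an $\ell_k$ such that, for any real numbers $y_i$, some $s\in[0,\ell_k]$ has $\phi_i(y_i+sz_i)=1$ for all $i\in\mathcal I_k$. Let $W_i=z_i+w_i$, where $w_1\equiv0$, $w_i(0)=0$ and
\[
w_i(u)=(k+1)^{-2}\min(u,1)\,\phi_i(8^k\ell_k\log u),\qquad i\in\mathcal I_k.
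\]
The $z_i$ are distinct, so $W_i$ is a measurable function of $z_i$ and time, as ZC require. The $w_i$ are continuous and tend to zero uniformly, so (G) holds.

For the unperturbed weights $z_i$, the limits in (C4) and (E) exist by the law of large numbers, with $V=-G=(1-e^{-1})/12$. The convergence in (E) is uniform because the two risk set averages are monotone in $u$ and in $\beta$ and have continuous limits. Since $\sum_iw_i\le1$, adding $w_i$ changes $\bar W$ by $O(1/n)$ on $\Omega_n$ and changes none of these limits. So all the conditions hold.

Let $S^0$ be the estimating function with weights $z_i$, and put $e_i=X_ie^{\beta z_i}$. On $\Omega_n$, uniformly in $\beta$,
\[
S(\beta)=S^0(\beta)+T(\beta)+O(1),\qquad T(\beta)=\sum_{i\le n}w_i(e_i)I(e_i\le1).
\]
Let $n=2^k$, $b=n^{-1/4}$ and $J=[b,b+n^{-3}]$. By \eqref{linear}, $S^0=Gn^{3/4}\{1+o_p(1)\}$ uniformly on $J$. Each of the following holds with probability tending to one.
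\begin{itemize}
\item $S(b)<0$. Indeed, $G<0$ and $E\,T(b)\le\sum_i\int_0^1w_i\,du\le1$.
\item $S>0$ somewhere on $J$. As $\beta$ crosses $J$, $8^k\ell_k\beta$ crosses an interval of length $\ell_k$. So at some $\beta\in J$ we have $\phi_i(8^k\ell_k\log e_i)=1$ for all $i\in\mathcal I_k$. There $T(\beta)\ge(k+1)^{-2}\sum_{i\in\mathcal I_k}X_iI(X_i\le e^{-1})$, which is of order $n/\log^2n$.
\item $S$ is continuous on $J$. A jump requires two of the $e_i$ to meet, or one of them to equal $1$. The $\log X_i$ have a bounded density, so this has probability $O(n^2\cdot n^{-3})$.
\end{itemize}
The intermediate value theorem now gives a zero of $S$ in $J$.
\end{proof}

\end{document}
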